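# Truth-Tracking by an Informed Minority: A Jury Theorem for the Method of Equal Shares

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We prove a jury theorem for the Method of Equal Shares. A fraction $\alpha$ of the voters, possibly a minority, cast i.i.d. ballots that approve each project with probability equal to its true quality. The others vote adversarially. Suppose projects are small and the approvals on a ballot are not positively correlated. Then Equal Shares attains almost the true value of the best allocation costing an $\alpha$-fraction of the budget, given a number of voters logarithmic in the number of projects. When $1/\alpha$ is an integer, no rule can guarantee a higher value, and the number of voters is nearly optimal in each parameter separately. When moreover $\alpha\le 1/8$, no maximum likelihood estimator for a neutral noise model guarantees more than a fraction $1/2+2\alpha$ of this value, even for unit costs.

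## KEYWORDS

Participatory Budgeting; Epistemic Social Choice; Proportionality; Robust Estimation

## 1 INTRODUCTION

In *participatory budgeting* (PB), a community votes on how to spend a limited budget on projects of varying cost. Rules for this task can be judged normatively, by how fairly they treat the voters, or epistemically, by how well they identify objectively good projects. The normative approach favours proportional rules such as the Method of Equal Shares [8, 9]. The epistemic approach has so far been less kind to them. Following Conitzer and Sandholm [3], Rey and Endriss [10] asked which PB rules are maximum likelihood estimators (MLEs), and showed that Equal Shares is not one. They left open the sample complexity of PB rules and their robustness against noise. Behind these questions lies a broader one: is there any epistemic reason to use a proportional rule?

One might doubt it. If all ballots estimate the same truth, why reserve money for minorities? The reason is that some ballots may not be estimates at all. Suppose informed voters approve good projects with probability 0.6 and bad ones with probability 0.3, and either kind of project could fill the budget. If a quarter of a large electorate backs a slate of bad projects, the Greedy Rule spends everything on that slate. We will see that, when projects are small, Equal Shares still spends about half of the budget or more on good projects, whatever that quarter does.

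In general, let an unknown fraction $\alpha$ of the $n$ voters be informed, and identify the quality of a project with the probability that an informed voter approves it. Let $\mathrm{OPT}$ be the highest true value obtainable with an $\alpha$-fraction of the budget. Our main result (Theorem 6) bounds how far Equal Shares can fall short of $\mathrm{OPT}$, for every distribution of informed ballots and every behaviour of the other voters. For sufficiently small projects and approvals that are not positively correlated, it achieves $(1-\varepsilon)\mathrm{OPT}$ with probability $1-\delta$ once $n$ is of order
$$\frac{\ln^2(1/\varepsilon)\,\ln(m/\delta)}{\varepsilon^2\alpha^2\,\bar q}.$$
Here $m$ is the number of projects and $\bar q$ is the value of the benchmark per unit of money. Theorem 8 treats large electorates with independent approvals and unequal competence.

Three impossibility results, for unit costs and integer $1/\alpha$, put this in context. No rule can guarantee more than $\mathrm{OPT}$ (Proposition 1). The dependence of our sample bound on each one of $m$, $\bar q$, $\alpha$ and $\varepsilon$ is optimal, up to logarithmic factors for the last two (Theorem 2). And for $\alpha\le1/8$, every MLE for a neutral noise model can be held to $(1/2+2\alpha)\mathrm{OPT}$ on profiles where Equal Shares is almost optimal (Theorem 3). So a rule that tracks the truth as robustly as Equal Shares *cannot* be such an MLE.

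The closest epistemic work is by Han et al. [4]. For unit costs, independent signals and no adversarial voters, they show that several rules, including completions of Equal Shares, are optimal in the limit. They also show that, for general costs, a merely ordinal link between quality and approval does not allow any rule to guarantee more than half of the optimum. Liu and Moitra [7] design an estimator for a ground-truth ranking that tolerates corrupted votes. Kehne [5] studies how many sampled ballots are needed for justified representation. Estimation from a trustworthy minority is the subject of list-decodable learning [2].

The closest normative result is by Skowron [11], who proves that Equal Shares satisfies *strong EJR+ up to one project*. This applies to groups that need not be cohesive, and it bounds a weighted satisfaction of *one* member of the group. That member may be a statistical outlier. Our Lemma 4 follows the rule beyond the point where the first members run out of money. This gives an error almost linear in the group's average disagreement, which is what the sample bound requires.

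## 2 PARTICIPATORY BUDGETING

An instance $I=\langle\mathcal P,c,b\rangle$ has a set $\mathcal P$ of $m$ projects, a budget $b$, and costs $0<c(p)\le b$. We write $c(Q)=\sum_{p\in Q}c(p)$ and $c_{\max}=\max_p c(p)$. An allocation $\pi\subseteq\mathcal P$ is *feasible* if $c(\pi)\le b$, and *exhaustive* if it is a maximal feasible set. In a *unit-cost* instance all costs are 1 and the budget is an integer $k$.

Each voter $i$ submits a ballot $A_i\subseteq\mathcal P$, and $a_{ip}\in\{0,1\}$ indicates whether $p\in A_i$. A voting rule maps each profile of ballots to one or more feasible allocations. The *Greedy Rule* considers projects by decreasing number of approvals and funds each one that still fits.

The *Method of Equal Shares*, for cost-based satisfaction, starts by giving each voter $i$ a balance $b_i=b/n$. An unselected project $p$ is *affordable at price $t$* if
$$\sum_{i:\,p\in A_i}\min\{b_i,\;t\,c(p)\}\ \ge\ c(p).$$
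Each round selects a project affordable at the lowest possible price $t$ and charges each of its supporters $\min\{b_i,t\,c(p)\}$. These payments sum to $c(p)$. The rule stops when no project is affordable at any price. Since balances only fall, prices never decrease from round to round. Our guarantees hold for every way of breaking ties, and they survive adding further projects afterwards.

## 3 THE EPISTEMIC APPROACH

A *ground truth* assigns a quality $q_p\in[0,1]$ to each project. As in the cost-proportional model of Han et al. [4], the *value* of $Q\subseteq\mathcal P$ is
$$V(Q)=\sum_{p\in Q}q_p\,c(p).$$

A set $S$ of $h=\alpha n$ *informed* voters draw their ballots independently from a common distribution with $\Pr[p\in A]=q_p$ for all $p$. The approvals within one ballot may depend on each other. The remaining voters are *manipulators*. They choose their ballots jointly, knowing the rule, the ground truth and the informed ballots. The rule sees only the instance and the profile.

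Our benchmark is what the informed voters could buy with their share of the budget if they knew the truth:
$$\mathrm{OPT}=\max\{V(T): c(T)\le\alpha b\}.$$
We assume $\mathrm{OPT}>0$ and put $\bar q=\mathrm{OPT}/(\alpha b)$. Let $\mathcal Q$ be the family of feasible sets of value at most $\mathrm{OPT}$. The *disagreement* among informed voters is
$$\sigma=\max_{Q\in\mathcal Q}\ \mathbb E\,\bigl|c(A\cap Q)-V(Q)\bigr|.$$
Approvals are *not positively correlated* if $\Pr[p,p'\in A]\le q_pq_{p'}$ for all $p\ne p'$. This includes independent approvals. In this case $c(A\cap Q)$ has variance at most $\sum_{p\in Q}q_pc(p)^2\le c_{\max}V(Q)$, so
$$\sigma\le\sqrt{c_{\max}\mathrm{OPT}}.$$

For comparison, recall the likelihood approach [3, 10]. A *noise model* specifies a distribution $\Pr[\,\cdot\mid\pi]$ over ballots for each admissible allocation $\pi$. The admissible allocations are either all feasible ones or all exhaustive ones. The *MLE* for the model returns all admissible $\pi$ that maximise $\prod_i\Pr[A_i\mid\pi]$. On a unit-cost instance, the model is *neutral* if it is invariant under renaming projects. Then $\Pr[A\mid\pi]$ depends only on $|A|$, $|\pi|$ and $|A\cap\pi|$.

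## 4 IMPOSSIBILITY RESULTS

Throughout this section, costs are 1 and $\alpha=1/r$ for an integer $r$ dividing $k$ and $n$. The first two results concern arbitrary rules, which may know $\alpha$ and may randomise. Ties are broken without access to the ground truth.

We first show that the benchmark cannot be raised, whatever the noise.

**Proposition 1.** *Take any set of projects with any ground truth and ballot distribution. Form an instance with budget $k$ from $r$ copies of this set. For every rule, we can place the ground truth on one copy, giving quality 0 to all other projects, so that the manipulators can force $\mathbb E\,V(\pi)\le\mathrm{OPT}$.*

*Proof.* Split the voters into $r$ equal groups, and let group $j$ draw its ballots from the given distribution on copy $j$. Any one group could be the informed one. Let $V_j$ be the corresponding value function. The value $g(x)$ of the best $x$ projects is concave and nondecreasing in $x$. Hence every feasible $\pi$ satisfies $\sum_jV_j(\pi)\le r\,g(k/r)=r\cdot\mathrm{OPT}$. Some $j$ therefore has $\mathbb E\,V_j(\pi)\le\mathrm{OPT}$. ∎

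For other values of $\alpha$, a higher guarantee would have to be paid for elsewhere. Let two noiseless groups, of shares $\alpha$ and $1-\alpha$, approve disjoint sets of $k$ projects. If one receives more than its share, the other receives less.

Next we bound the number of voters needed to approach the benchmark. The second construction below is inspired by Steinhardt's use of overlapping planted sets in the semi-random clique problem [12].

**Theorem 2.** *Fix $\alpha=1/r$, $k$, $\varepsilon\in(0,\frac14]$ and $q\in(0,\frac12]$, and let $m$ be sufficiently large in terms of these. Suppose $n$ is a multiple of $r^2$ with*
$$n\le\frac{\ln m}{32\,q}\cdot\max\Bigl\{\frac1{\varepsilon^2\alpha},\ \frac1{\alpha^2\ln(10/\alpha)}\Bigr\}.$$
*Then for every rule there is a ground truth with $\bar q=q$ for which, with independent approvals, the manipulators can force $\mathbb E\,V(\pi)<(1-\varepsilon)\mathrm{OPT}$.*

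*Proof.* Put $w=(\ln m)/m$. Asymptotics refer to $m\to\infty$. We draw the ground truth at random so that all qualities are at most $q$ and, with probability $1-o(1)$, at least $\alpha k$ of them equal $q$. On that event $\mathrm{OPT}=q\alpha k$. As $V\ge0$, it suffices to show $\mathbb E\,V(\pi)\le\gamma q\alpha k+o(1)$ for a constant $\gamma<1-\varepsilon$.

*Case 1: the first term attains the maximum.* Split the voters into $r$ groups of size $h$, and give each group its own pool of $\lfloor m/r\rfloor$ projects. Declare each project in a pool *good* independently with probability $w$. Members of group $j$ approve good projects of their pool with probability $q$, its other projects with probability $q_0=(1-2\varepsilon)q$, and nothing else. These probabilities define $V_j$. Again, any group could be the informed one.

For a project $p$ in a pool, let $L_p$ be the likelihood ratio of "good" against "not good", given the approvals of $p$. Write $\mathbb E_0$ for expectation under "not good". Then
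$$\mathbb E_0L_p^2=\Bigl(1+\frac{(q-q_0)^2}{q_0(1-q_0)}\Bigr)^h\le e^{16\varepsilon^2qh}\le\sqrt m.$$
Given the profile, $p$ is good with probability $g_p=wL_p/(1-w+wL_p)$, and
$$\mathbb E\,g_p^2=\mathbb E_0\frac{w^2L_p^2}{1-w+wL_p}\le2w^2\sqrt m.$$
By Cauchy–Schwarz, the expected number of good projects in $\pi$ is at most $(k\sum_p\mathbb E\,g_p^2)^{1/2}=o(1)$. Thus $\sum_j\mathbb E\,V_j(\pi)\le q_0k+o(1)$, and some group gives $\gamma=1-2\varepsilon$.

*Case 2: the second term attains the maximum.* Arrange the voters in an $r\times r$ grid with $d=n/r^2$ voters per cell. Call its $2r$ rows and columns *lines*. Each line contains $h$ voters.

Consider the following experiment. Independently, each project is assigned to at most one line, with probability $w$ for each line. Let $T_\ell$ be the set assigned to line $\ell$. A voter approves a project with probability $q$ if it is assigned to one of her two lines, and with probability $q_0=q/(10r)$ otherwise.

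Let $V_\ell$ correspond to quality $q$ on $T_\ell$ and $q_0$ elsewhere. Every feasible $\pi$ has $\sum_\ell V_\ell(\pi)\le(q+2rq_0)k=1.2\,qk$. So we can fix a line with $\mathbb E\,V_\ell(\pi)\le0.6\,q\alpha k$.

We claim that, given $T_\ell$, the ballots on $\ell$ are within total variation distance $o(1)$ of informed ballots for $V_\ell$. The approvals of projects in $T_\ell$ have exactly the right law. For the other projects, the vectors of approvals on $\ell$ are i.i.d. with law $(1-w')P_0+w'P_1$, where $w'=rw/(1-w)$. Here $P_0$ is the desired law, with independent entries of mean $q_0$, while $P_1$ raises the mean to $q$ in one uniformly random cell.

Let $a=\ln m/(2\ln(10r))$, so that $qd\le a/16$. By Markov's inequality applied to $4^N$, the number $N$ of approvals in the raised cell exceeds $a$ with probability at most $e^{3qd}4^{-a}\le2^{-a}$. Let $P_1'$ be $P_1$ conditioned on $N\le a$. Replacing $P_1$ by $P_1'$ for all projects changes the joint law by at most $mw'2^{-a}=o(1)$.

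Pointwise, $P_1'\le2(q/q_0)^aP_0=2\sqrt m\,P_0$. So the modified mixture has $\chi^2$-divergence at most $2w'^2\sqrt m$ from $P_0$. Over all projects, the divergence is at most $(1+2w'^2\sqrt m)^m-1=o(1)$. Total variation distance is at most the square root of this, which proves the claim.

Now let the voters on $\ell$ really be informed about $V_\ell$. The manipulators draw their ballots from the conditional law of the experiment, given $T_\ell$ and the informed ballots. The joint law of $T_\ell$ and the profile is then within $o(1)$ of that in the experiment. This gives $\gamma=0.6$. ∎

For MLEs there is a further obstacle, which no number of voters can remove. A rule is chosen before the true ballot distribution is known, so that distribution need not belong to the noise model defining the rule.

**Theorem 3.** *Let $\alpha=1/r\le1/8$ and $m=2r^2k$, and let $F$ be the MLE for any neutral noise model. There is a ballot distribution with $\mathrm{OPT}\ge\alpha^2k/2$, whose approvals are not positively correlated, such that the following holds. Along an infinite sequence of values of $n$, with probability tending to 1, the manipulators can make $F$ return (possibly among ties) an allocation of value at most $(\frac12+2\alpha)\mathrm{OPT}$.*

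*Proof.* All ballots will have size $k$. For such ballots, neutrality gives $\ln\Pr[A\mid\pi]=f(|A\cap\pi|,|\pi|)$ for some function $f$ with values in $[-\infty,0]$.

Put $x=\alpha^2k$. Choose an admissible size $\kappa$ and a random variable $Z$ on $\{0,\dots,\kappa\}$ so as to
$$\text{maximise }\ \mathbb E f(Z,\kappa)\quad\text{subject to}\quad\mathbb EZ\le\alpha^2\kappa+2\alpha x.\tag{1}$$
For fixed $\kappa$, the possible laws of $Z$ form a simplex cut by one rational half-space. The maximum is attained at a vertex: restrict to the face on which $f$ is finite, or take any vertex if that face is empty. So we may assume that $Z$ takes at most two values, with rational probabilities.

Let $z$ be the smallest value of $Z$ if it has probability at least $\alpha$, and the largest value otherwise. In both cases,
$$\Pr[Z=z]\ge\alpha\qquad\text{and}\qquad z\le\frac{\mathbb EZ}{1-\alpha}\le(1+4\alpha)x\le2x.$$

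Take disjoint sets of projects $\pi_0,U,U'$ of sizes $\kappa$, $(r+1)k$ and $r^2k$, and a set $C\subseteq\pi_0$ of size $z$. An informed voter approves $C$ and a uniformly random subset of $U$ of size $k-z$. These approvals are not positively correlated. Projects in $U$ have quality $u=(k-z)/((r+1)k)<\alpha$. We have $V(\pi_0)=z$, whereas
$$\mathrm{OPT}\ge z+u(\alpha k-z)\ge z+\frac{(1-2\alpha^2)(1-2\alpha)}{1+\alpha}\,x\ge z+(1-4\alpha)x.$$
Thus $\mathrm{OPT}\ge x/2$ and $V(\pi_0)/\mathrm{OPT}\le(1+4\alpha)/2$. It remains to make $\pi_0$ win.

The manipulators choose ballots within $\pi_0\cup U'$ so that, over the whole electorate, $|A_i\cap\pi_0|$ is distributed exactly as $Z$. They spread their approvals evenly over $\pi_0$, and evenly over $U'$. Using cyclic shifts, this is possible for all multiples $n$ of a suitable integer.

Let $s_p$ be the fraction of all voters approving $p$. On $U'$ we have $s_p\le k/|U'|=\alpha^2$. As $\alpha u<\alpha^2$, with probability tending to 1 we also have $s_p\le\alpha^2$ on all of $U$. On $\pi_0$ we have $s_p=y+\alpha\mathbf 1[p\in C]$, where $y\kappa+\alpha z=\mathbb EZ$. Therefore
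$$\sum_p(s_p-\alpha^2)_+\le\kappa(y-\alpha^2)_++\alpha z=\max\{\mathbb EZ-\alpha^2\kappa,\ \alpha z\}\le2\alpha x.$$
For every admissible $\pi$, the mean of $|A_i\cap\pi|$ is thus $\sum_{p\in\pi}s_p\le\alpha^2|\pi|+2\alpha x$. So its empirical distribution is feasible in (1). Since $\pi_0$ attains the optimum of (1), it maximises the likelihood. ∎

The constant $1/2$ is tight. Proportional Approval Voting (PAV) maximises $\sum_iH(|A_i\cap\pi|)$ over exhaustive allocations, where $H$ denotes the harmonic numbers. It is the MLE for the neutral model $\Pr[A\mid\pi]\propto e^{H(|A\cap\pi|)}$. By the usual swap argument [1], each $p\notin\pi$ satisfies $\sum_ia_{ip}/(|A_i\cap\pi|+1)\le n/k$. Summing over $T\setminus\pi$, for $T$ attaining $\mathrm{OPT}$, gives
$$\frac1h\sum_{i\in S}\frac{|A_i\cap(T\setminus\pi)|}{|A_i\cap\pi|+1}\le1.$$
Suppose that $V(\pi)\le\mathrm{OPT}$, that $\mathrm{OPT}\to\infty$, and that the bound of Lemma 5 below is $o(\mathrm{OPT})$. Then for almost all informed voters both intersections are within $o(\mathrm{OPT})$ of their values. Hence $V(T\setminus\pi)\le V(\pi)+o(\mathrm{OPT})$, and so $V(\pi)\ge(\frac12-o(1))\mathrm{OPT}$. This parallels the factor 2 by which PAV approximates the core [9].

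PAV satisfies extended justified representation [1]. Theorem 3 therefore also shows that this axiom does not imply the results that follow.

## 5 POSSIBILITY RESULTS

We return to arbitrary costs and arbitrary $\alpha$. Write $\langle x_i\rangle=\frac1h\sum_{i\in S}x_i$ for averages over $S$, and put
$$\xi_i(Q)=c(A_i\cap Q)-V(Q)=\sum_{p\in Q}c(p)(a_{ip}-q_p).$$

To analyse a run of Equal Shares, multiply all balances and prices by $h$. Each voter then starts with $B=\alpha b$, and the amount really paid by $S$ is the average of its members' rescaled payments.

Let the run select $p_1,\dots,p_s$ at prices $t_1\le\dots\le t_s$, and put $t_0=0$ and $t_{s+1}=\infty$. A *moment* is a pair $(j,t)$ with $t$ finite and $t_j\le t\le t_{j+1}$. An informed voter is *rich* at this moment if her balance after $j$ rounds is at least $t\,c_{\max}$, and *poor* otherwise. If $R$ is the set of rich voters, then
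$$t\,\bigl\langle a_{ip}\mathbf 1[i\in R]\bigr\rangle\le1\qquad\text{for all }p\notin\{p_1,\dots,p_j\}.\tag{2}$$
Otherwise the rich supporters of $p$ could afford it at a price strictly below $t\le t_{j+1}$.

Our main lemma involves no randomness. It holds for any group $S$ of $\alpha n$ voters in any profile.

**Lemma 4.** *Suppose $\langle|\xi_i(Q)|\rangle\le\Delta$ for all $Q\in\mathcal Q$, and let $D=\Delta+c_{\max}$. Then every outcome $\pi$ of Equal Shares satisfies*
$$V(\pi)\ \ge\ \mathrm{OPT}-D\Bigl(14+2\ln\Bigl(1+\frac{\mathrm{OPT}}D\Bigr)\Bigr).\tag{3}$$

*Proof.* Let $T$ attain $\mathrm{OPT}$, and put $T'=T\setminus\pi$ and $W=V(T')$. Then $\mathrm{OPT}-V(\pi)=W-V(\pi\setminus T)$. We may therefore assume
$$V(\pi\setminus T)<W\qquad\text{and}\qquad W>14D.$$
In particular, $T'$ and all subsets of $\pi$ lie in $\mathcal Q$. Let $\rho=c(T')/W$. We show that the group spends almost all its money, and that outside $T$ it pays little more than $\rho$ per unit of value.

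*Step 1: few voters are poor.* For weights $y_p\in[0,t]$ on $\pi$, we have
$$\sum_{p\in\pi}y_p\,\xi_i(\{p\})=\int_0^t\xi_i(\{p\in\pi:y_p>z\})\,dz.$$
Hence
$$\Bigl\langle\Bigl|\sum_{p\in\pi}y_p\,\xi_i(\{p\})\Bigr|\Bigr\rangle\le t\Delta.\tag{4}$$
Write $v_j=V(\{p_j\})\le c_{\max}$, and define
$$X_i^j=\sum_{l\le j}t_l\,c(p_l)\,a_{ip_l},\qquad M_j=\sum_{l\le j}t_lv_l,\qquad G_j=B-M_j.$$
After $j$ rounds, voter $i$ has balance $(B-X_i^j)_+$. By (4), $\langle|X_i^j-M_j|\rangle\le t_j\Delta$.

Let $\eta$ be the fraction of $S$ that is poor at moment $(j,t)$. Every poor voter satisfies $G_j<|X_i^j-M_j|+t\,c_{\max}$. Summing over the poor voters gives
$$\eta\,G_j\le tD.\tag{5}$$
Next multiply (2) by $c(p)$ and sum over $p\in T'$. Since $\langle c(A_i\cap T')\mathbf 1[i\in R]\rangle\ge(1-\eta)W-\Delta$, we obtain
$$t\,(1-\eta-D/W)\le\rho.\tag{6}$$

*Step 2: prices stay below $2\rho$ until little money is left.* Initially $G_0=B\ge c(T')=\rho W>8\rho D$.

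Suppose $t_j\le2\rho$ and $G_j\ge8\rho D$. If $t_{j+1}\ge2\rho$, then $(j,2\rho)$ is a moment. There (5) gives $\eta\le1/4$, and (6) gives $2(1-\frac14-\frac1{14})\le1$, which is false. So round $j+1$ takes place, at a price below $2\rho$.

As the run is finite, there is a first round $J\ge1$ with $G_J<8\rho D$. It satisfies $t_J\le2\rho$ and
$$G_J=G_{J-1}-t_Jv_J\ge6\rho D.$$

*Step 3: on average, prices are at most about $\rho$.* For $j\le J$, apply (6) and (5) at the moment $(j-1,t_j)$. Using $t_j\le2\rho$, we get
$$t_j\le\rho+\frac{2\rho D}W+t_j\,\frac{2\rho D}{G_{j-1}}.$$
Multiply by $v_j$ and use $t_jv_j=G_{j-1}-G_j$:
$$t_jv_j\le\rho v_j+2\rho D\,\frac{v_j}W+2\rho D\int_{G_j}^{G_{j-1}}\frac{dz}z.$$
We sum this over $N=\{j\le J:p_j\notin T\}$. Note that $\sum_{j\in N}v_j\le V(\pi\setminus T)<W$. The intervals $[G_j,G_{j-1}]$ for $j\in N$ do not overlap, lie in $[6\rho D,\infty)$, and have total length at most $2\rho W$. As $1/z$ is decreasing, the integrals sum to at most $\ln(1+W/(3D))$. Thus
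$$\sum_{j\in N}t_jv_j\le\rho V(\pi\setminus T)+2\rho D+2\rho D\ln\Bigl(1+\frac{\mathrm{OPT}}D\Bigr).\tag{7}$$

*Step 4: accounting.* After round $J$, the group's endowment $B$ has three parts.

- Its payments for projects in $T$ total at most $c(T\cap\pi)$.
- Its payments for other projects total at most $\sum_{j\in N}t_jv_j+2\rho D$, by (4).
- Its unspent money is at most $G_J+\langle|X_i^J-M_J|\rangle\le10\rho D$.

Also $B-c(T\cap\pi)\ge c(T')=\rho W$. Combining these bounds with (7) gives
$$\rho W\le\rho V(\pi\setminus T)+\rho D\Bigl(14+2\ln\Bigl(1+\frac{\mathrm{OPT}}D\Bigr)\Bigr).$$
Dividing by $\rho$ proves (3). ∎

The manipulators influence which sets $Q$ matter, so we need the hypothesis of Lemma 4 for all of $\mathcal Q$ at once. A standard Rademacher argument provides this at a cost logarithmic in $m$.

**Lemma 5.** *Let $\delta\in(0,1)$ and $\Lambda=\ln(3m/\delta)$, and suppose $h\ge b\Lambda/\mathrm{OPT}$. With probability at least $1-\delta$,*
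$$\max_{Q\in\mathcal Q}\langle|\xi_i(Q)|\rangle\le\sigma+8\sqrt{\mathrm{OPT}\cdot b\Lambda/h}.$$

*Proof.* Let $\Gamma=\max_{Q\in\mathcal Q}\bigl|\langle|\xi_i(Q)|\rangle-\mathbb E|\xi_i(Q)|\bigr|$, and let $\zeta_i$ be independent uniform signs. For every convex increasing $\Phi:[0,\infty)\to[0,\infty)$,
$$\mathbb E\,\Phi(\Gamma)\le\mathbb E\,\Phi\Bigl(2\max_Q\bigl|\langle\zeta_i|\xi_i(Q)|\rangle\bigr|\Bigr)\le\mathbb E\,\Phi\Bigl(4\max_Q\bigl|\langle\zeta_i\xi_i(Q)\rangle\bigr|\Bigr).$$
The first step is the symmetrisation inequality [13, Lemma 2.3.1]. The second is the contraction inequality [6, Theorem 4.12], applied to the 1-Lipschitz function $|\cdot|$.

Put $\theta=\sqrt{b\Lambda/(h\,\mathrm{OPT})}\le1$, and define
$$K_p=\langle\zeta_i(a_{ip}-q_p)\rangle,\qquad Y=\max_p\,(|K_p|-\theta q_p)_+.$$
Every $Q\in\mathcal Q$ satisfies
$$|\langle\zeta_i\xi_i(Q)\rangle|\le\sum_{p\in Q}c(p)|K_p|\le\theta\,\mathrm{OPT}+bY.$$
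Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\mathbb E\,e^{\pm\theta hK_p}\le e^{\theta^2hq_p}$. It follows that $\mathbb E\,e^{\theta hY}\le2m+1\le3m$.

Taking $\Phi(z)=e^{\theta hz/(4b)}$ now gives $\mathbb E\,\Phi(\Gamma)\le3m\,e^{\Lambda}$. As $\Phi(8\theta\,\mathrm{OPT})=e^{2\Lambda}$, Markov's inequality yields $\Pr[\Gamma>8\theta\,\mathrm{OPT}]\le3m\,e^{-\Lambda}=\delta$. ∎

We can now state the jury theorem.

**Theorem 6.** *Take any instance, any ballot distribution and any $\delta\in(0,1)$, and let*
$$D=c_{\max}+\sigma+8\,\mathrm{OPT}\sqrt{\frac{\ln(3m/\delta)}{\alpha^2\bar q\,n}}.$$
*With probability at least $1-\delta$ over the informed ballots, every outcome of Equal Shares satisfies (3), for all ballots of the manipulators.*

*In particular, there is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,\frac12]$, suppose approvals are not positively correlated, and suppose*
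$$c_{\max}\le\frac{\varepsilon^2\,\mathrm{OPT}}{C\ln^2(1/\varepsilon)}\qquad\text{and}\qquad n\ge\frac{C\ln^2(1/\varepsilon)\,\ln(3m/\delta)}{\varepsilon^2\alpha^2\bar q}.$$
*Then, on the same event, $V(\pi)\ge(1-\varepsilon)\mathrm{OPT}$.*

*Proof.* The last term of $D$ equals $8\sqrt{\mathrm{OPT}\cdot b\Lambda/h}$. If $h<b\Lambda/\mathrm{OPT}$, then $D>\mathrm{OPT}$ and (3) is trivial. Otherwise combine Lemmas 4 and 5.

For the second claim, use $\sigma\le\sqrt{c_{\max}\mathrm{OPT}}$. This gives $D/\mathrm{OPT}=O\bigl(\varepsilon/(\sqrt C\ln(1/\varepsilon))\bigr)$, so the loss in (3) is at most $\varepsilon\,\mathrm{OPT}$ for large $C$. ∎

On the profiles of Theorem 3, with $\alpha$ fixed and $n$ large, Equal Shares therefore loses only $O(\sqrt k\ln k)$. The MLE can lose $\Omega(k)$.

Equal Shares uses no knowledge of $S$, $\alpha$ or the noise. By a union bound, Theorem 6 thus applies simultaneously to several communities, each with its own ground truth. It also extends to bribery, where all $n$ ballots are drawn honestly and an adversary then overwrites any $(1-\alpha)n$ of them. Apply Lemma 5 to all $n$ original ballots. The untouched ones satisfy the hypothesis of Lemma 4 with the resulting bound divided by $\alpha$.

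When the ground truth is an allocation, as for Rey and Endriss [10], the value guarantee becomes a recovery guarantee.

**Corollary 7.** *Fix $\alpha$ and $q^+>q^-$. Let $c(\pi^\star)=b$, and let informed voters approve projects independently, with probability $q^+$ in $\pi^\star$ and $q^-$ outside it. If $c_{\max}/b\to0$ and $n/\ln m\to\infty$, then with probability tending to 1, whatever the manipulators do, Equal Shares satisfies*
$$\frac{c(\pi\cap\pi^\star)}b\ \ge\ 1-(1-\alpha)\frac{q^+}{q^+-q^-}-o(1).$$

*Proof.* We have $\mathrm{OPT}\ge q^+(\alpha b-c_{\max})$ and $m\ge b/c_{\max}\to\infty$. Theorem 6 with $\delta=1/m$ gives $V(\pi)\ge(\alpha q^+-o(1))b$. Compare this with $V(\pi)\le q^-b+(q^+-q^-)\,c(\pi\cap\pi^\star)$. ∎

In the example from the introduction, this bound is $1/2-o(1)$. The Greedy Rule fails there because the bad slate has approval share $0.475$, against $0.45$ for the good projects.

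So far, informed voters were identical and calibrated to the true qualities. For large electorates with independent approvals, we can relax both assumptions and also reduce the error. It suffices that each informed voter responds at least proportionally to differences in quality.

**Theorem 8.** *Fix an instance, a ground truth, $\alpha$, a set $T$ attaining $\mathrm{OPT}$, and $\lambda\in(0,1]$. Let each informed voter $i$ approve each project $p$ independently with probability $q_{ip}$, where*

*(a) $q_{ip}\ge\lambda q_p$ for all $p\in T$, and*

*(b) $q_{ip'}\le(q_{p'}/q_p)\,q_{ip}$ whenever $q_{p'}<q_p$.*

*As $n\to\infty$, with probability tending to 1, whatever the manipulators do, Equal Shares satisfies*
$$V(\pi)\ge\mathrm{OPT}-\frac{c_{\max}}\lambda\Bigl(1+\ln\frac b{c_{\max}}\Bigr)-o(1).$$

*Proof.* For a project $p$ and a set $E\subseteq\mathcal P\setminus\{p\}$, the average $\langle(a_{ip}-q_{ip})\mathbf 1[A_i\setminus\{p\}=E]\rangle$ has mean 0 and variance at most $1/h$. With probability tending to 1, all of these finitely many averages are at most $h^{-1/3}$ in absolute value. Assume this event.

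Within any run, whether a voter is rich depends only on which of the already selected projects she approves. Summing over $E$, we obtain
$$\langle a_{ip}\mathbf 1[i\in R]\rangle=\langle q_{ip}\mathbf 1[i\in R]\rangle+o(1)\tag{8}$$
for each project $p$ not yet selected, uniformly over all runs and moments. If anyone is rich, then $t\le b/c_{\max}$, so the error remains $o(1)$ after multiplication by $t$.

We may assume $V(T\setminus\pi)>0$. Let $p^\circ$ be a project of highest quality $q^\circ>0$ in $T\setminus\pi$. By (2) and (8), at every moment
$$t\,\langle q_{ip^\circ}\mathbf 1[i\in R]\rangle\le1+o(1).\tag{9}$$

Call a voter rich in round $j$ if she is rich at $(j-1,t_j)$. These voters together pay $t_jc(p_j)\langle a_{ip_j}\mathbf 1[i\in R]\rangle$. This is always at most $c(p_j)$. If $q_{p_j}<q^\circ$, then by (8), (b) and (9) it is at most $c(p_j)q_{p_j}/q^\circ+o(1)$.

Let $z_i$ be the part of voter $i$'s endowment that she does not spend in rounds in which she is rich. Suppose she is poor at $(j,t)$, and take the first of the moments $(0,t_1),\dots,(j-1,t_j),(j,t)$ at which she is poor. She remains poor from then on, so $z_i$ is her balance at that moment. Hence $z_i<t\,c_{\max}$.

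For each $z>0$ there is a moment with $t=z/c_{\max}$, and all voters with $z_i\ge z$ are rich at it. By (a) and (9), they form a fraction at most $(1+o(1))\,c_{\max}/(\lambda q^\circ z)$ of $S$. Integrating this over $[c_{\max},b]$, and using the trivial bound 1 on $[0,c_{\max}]$, gives
$$q^\circ\langle z_i\rangle\le\frac{c_{\max}}\lambda\Bigl(1+\ln\frac b{c_{\max}}\Bigr)+o(1).$$
Accounting for the whole endowment, we get
$$q^\circ B\le\sum_{p\in\pi}c(p)\min\{q_p,q^\circ\}+q^\circ\langle z_i\rangle+o(1).$$
Finally, all projects in $T$ of quality above $q^\circ$ lie in $\pi$, so
$$\mathrm{OPT}\le q^\circ B+\sum_{p\in\pi}c(p)(q_p-q^\circ)_+.$$
The last three inequalities together prove the claim. ∎

## 6 OPEN PROBLEMS

Our results give the Method of Equal Shares an epistemic justification when only part of the electorate can be trusted. They are informative when projects are small relative to the informed voters' share of the budget, and we have not optimised constants. Several questions remain. Theorems 2 and 6 nearly match in $\alpha$ and in $\varepsilon$ separately; what is the optimal joint dependence? Does Theorem 3 hold without neutrality, or for fully independent approvals? Corollary 7 says nothing when $\alpha\le q^-/q^+$; can a natural rule recover an $\alpha$-fraction of $\pi^\star$ itself even then? Finally, our informed voters are sincere, and it is open how much of the guarantee survives when they too vote strategically [4].
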